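# A short proof of the non-asymptotic lower bound in sparse signal detection

Claude

*Autonomous unpublished manuscript*

Consider independent Gaussian observations of known variance whose mean has at most $k$ non-zero coordinates, all among the first $n$. Baraud (2002) gave an explicit radius below which such a mean cannot be distinguished from 0 with prescribed error probabilities. We give a short, self-contained proof of his theorem, with the same constants and for all $1\le k\le n$. The usual proofs study the overlap of two random supports and call on a comparison theorem for sampling without replacement. Both steps disappear once the likelihood ratio of each coordinate is centred.

*Keywords:* likelihood ratio; minimax hypothesis testing; orthogonal expansion; signal detection; sparsity

## 1. Introduction

Suppose that we observe

$$Y_i=f_i+\sigma\varepsilon_i,\qquad i\in I,$$

where $I$ is $\{1,\dots,N\}$ or the set of positive integers, $\sigma>0$ is known, and the $\varepsilon_i$ are independent standard Gaussian variables. We write $P_f$ and $\mathrm E_f$ for probability and expectation when the signal is $f\in\ell_2(I)$, and $\|f\|$ for the $\ell_2$-norm. A level-$\alpha$ test of $f=0$ is a measurable function $\phi$ of the observations, with values in $\{0,1\}$, such that $P_0[\phi=1]\le\alpha$. The difficulty of an alternative $\mathcal G\subset\ell_2(I)$ is measured by

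$$\beta(\mathcal G)=\inf_\phi\ \sup_{f\in\mathcal G}P_f[\phi=0],$$

where $\phi$ runs over the level-$\alpha$ tests.

The main theorem of Baraud (2002), his Theorem 1, bounds this quantity from below for sparse signals of given norm. His lower bounds over $\ell_p$-bodies and Besov bodies with $p<2$ rest on it, and Collier *et al.* (2017) showed that its order is sharp for all $k$ and $n$. Our purpose is to simplify its proof.

Baraud follows the second moment method (see Ingster and Suslina 2003). He expresses the second moment of a likelihood ratio through the overlap of two random supports, identifies the law of this overlap as hypergeometric, and compares it with a binomial law by a result of Aldous (1985). Later treatments keep the overlap and change the comparison. Addario-Berry *et al.* (2010, Propositions 3.2 and 3.4) use negative association to obtain the analogous bound for positive signals. Abdalla *et al.* (2026, Section 2.1) use the inequality of Hoeffding (1963) to obtain the bound up to constants.

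We keep Baraud's prior and the second moment method, but write the likelihood ratio as a finite sum of orthogonal terms. The coefficient attached to a set of coordinates is the probability that the support contains this set, and it can be bounded in one line.

Both ideas come from elsewhere. The expansion is an instance of the decomposition of Hoeffding (1948). Kunisky (2024, Theorem 3.5) applies it to general mixture likelihood ratios, and Elimelech and Huleihel (2025, Proposition 1) obtain a second moment formula in terms of inclusion probabilities for planted subgraphs. The bound on these probabilities is the one behind the hypergeometric tail estimate of Chvátal (1979). Our contribution is to combine them into a direct proof of Baraud's theorem, which we have not seen done before. None of the results just mentioned is assumed below.

Section 2 states the theorem and compares the available arguments. The proof occupies Section 3.

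In what follows $\alpha\in\,]0,1[$ and $\delta\in\,]0,1-\alpha]$ are fixed. We write $x\vee y=\max\{x,y\}$ and, as Baraud does,

$$\eta=2(1-\alpha-\delta),\qquad \mathcal L(\eta)=\ln(1+\eta^2).$$

Empty products and zeroth powers equal 1.

## 2. Testing against a sparse signal

### 2.1. The lower bound

Let $n\in I$ and $k\in\{1,\dots,n\}$. The alternative under study is

$$\mathcal F=\bigl\{f\in\ell_2(I):\ f_i=0\text{ for }i>n,\ \ |\{i: f_i\ne0\}|\le k\bigr\}.$$

**Theorem 1** (Baraud 2002). *Define $\rho_{k,n}\ge0$ by*

$$\rho_{k,n}^2=k\ln\left(1+u+\sqrt{2u+u^2}\right)\sigma^2,\qquad u=\mathcal L(\eta)\frac n{k^2}.$$

*Whenever $0\le\rho\le\rho_{k,n}$,*

$$\beta(\{f\in\mathcal F:\|f\|=\rho\})\ge\delta. \tag{1}$$

*Moreover, $\alpha+\delta\le0.59$ implies*

$$\rho_{k,n}^2\ge k\ln\left(1+\Bigl(\frac n{k^2}\vee\sqrt{\frac n{k^2}}\Bigr)\right)\sigma^2. \tag{2}$$

In words, every level-$\alpha$ test misses some $k$-sparse signal of norm $\rho$ with probability at least $\delta$.

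### 2.2. Comparison with other proofs

The proofs recalled in the introduction take three steps to bound the second moment. They compute the cross moment for each pair of supports, reduce the resulting double sum to a generating function of the overlap, and bound that function by an outside theorem. Here the cross terms vanish, and the three steps are replaced by display (7).

One could make those proofs self-contained by substituting Chvátal's calculation for the outside theorem. This is the nearest argument to ours, and the saving over it is smaller. It still passes through pairs of supports and their overlap, and then expands the generating function in binomial moments. Centring gives the same sum at once.

When $k$ divides $n$ there is another familiar shortcut: cut $\{1,\dots,n\}$ into $k$ equal blocks and place one non-zero coordinate in each, independently and with a common magnitude. For general $k$ and $n$, its second moment does not give the constants of Theorem 1. With block sizes $n_1,\dots,n_k$ and $v$ as in (5) below, that moment is $\prod_j(1+v/n_j)$. If $k$ does not divide $n$, then $\sum_j1/n_j>k^2/n$, so the product exceeds the required bound $\exp(k^2v/n)$ for small $v>0$. The proof below needs no rounding and no distinction between sparse and dense signals.

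## 3. Proof of Theorem 1

### 3.1. The prior

Rescaling the observations, we may take $\sigma=1$. Let $S$ be uniformly distributed over the $k$-element subsets of $\{1,\dots,n\}$, and put $\lambda=\rho/\sqrt k$. Set $f_i=\pm\lambda$ for $i\in S$, with independent fair signs, and $f_i=0$ elsewhere. This random signal belongs to $\mathcal F$ and has norm $\rho$. We write $\mathbb P$ and $\mathbb E$ for probability and expectation over its choice.

For $A\subset\{1,\dots,n\}$, let $\pi_A=\mathbb P[A\subset S]$. Then $\pi_A=0$ if $|A|>k$, and otherwise

$$\pi_A=\prod_{j=0}^{|A|-1}\frac{k-j}{n-j}\le\Bigl(\frac kn\Bigr)^{|A|}. \tag{3}$$

Multiplying out the product shows that, for all real $x_1,\dots,x_n$,

$$\mathbb E\prod_{i\in S}(1+x_i)=\sum_{A\subset\{1,\dots,n\}}\pi_A\prod_{i\in A}x_i. \tag{4}$$

### 3.2. The likelihood ratio

A coordinate with mean $\pm\lambda$ has likelihood ratio $\exp(\pm\lambda Y_i-\lambda^2/2)$ against mean 0. Write the average over the two signs as

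$$1+\xi_i=\mathrm e^{-\lambda^2/2}\cosh(\lambda Y_i).$$

Under $P_0$ the $\xi_i$ are independent and centred. Since $2\cosh^2x=1+\cosh 2x$, their common variance is

$$v=\mathrm e^{-\lambda^2}\,\frac{1+\mathrm e^{2\lambda^2}}2-1=\cosh(\lambda^2)-1\le u. \tag{5}$$

The inequality is the assumption $\rho\le\rho_{k,n}$, because $\ln(1+u+\sqrt{2u+u^2})=\operatorname{arcosh}(1+u)$.

Averaging over the signs and then over $S$, and using (4), we find that the mixture $\mathbb E P_f$ has density

$$L=\mathbb E\prod_{i\in S}(1+\xi_i)=\sum_A\pi_A\prod_{i\in A}\xi_i \tag{6}$$

with respect to $P_0$. The terms of this sum are orthogonal under $P_0$, since an index lying in just one of two sets contributes an independent centred factor. Hence

$$\mathrm E_0[L^2]=\sum_A\pi_A^2\,v^{|A|}\le\sum_A\pi_A\Bigl(\frac{kv}n\Bigr)^{|A|}=\Bigl(1+\frac{kv}n\Bigr)^k\le\mathrm e^{k^2u/n}=1+\eta^2. \tag{7}$$

Here the first inequality is (3), the next equality is (4) with every $x_i$ equal to $kv/n$, and the second inequality follows from (5) and $1+x\le\mathrm e^x$.

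### 3.3. End of the proof

Let $\phi$ be a level-$\alpha$ test. As $\mathrm E_0[L]=1$ and $|\phi-\frac12|=\frac12$, the Cauchy–Schwarz inequality and (7) give

$$\mathbb E\,P_f[\phi=1]=\mathrm E_0[L\phi]=\mathrm E_0[\phi]+\mathrm E_0\bigl[(L-1)(\phi-\tfrac12)\bigr]\le\alpha+\frac\eta2=1-\delta.$$

Some value of the random signal therefore satisfies $P_f[\phi=0]\ge\delta$, which proves (1).

Finally, if $\alpha+\delta\le0.59$, then $1+\eta^2\ge1.6724>\sqrt{\mathrm e}$, so that $2u\ge n/k^2$. Inequality (2) now follows from $u+\sqrt{2u+u^2}\ge(2u)\vee\sqrt{2u}$. $\square$

**Remark.** The bound $\mathrm E_0[L^2]\le(1+kv/n)^k$ in (7) holds for every $\lambda$, and is exactly inequality (27) of Baraud (2002). His Propositions 1 and 9 are deduced from that inequality, so they too can be proved without the result of Aldous.

## References

Abdalla, P., Paouris, G. and Vershynin, R. (2026) On the geometry of Gaussian mean shift detection. arXiv:2611.14264.

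Addario-Berry, L., Broutin, N., Devroye, L. and Lugosi, G. (2010) On combinatorial testing problems. *Ann. Statist.*, **38**, 3063–3092.

Aldous, D.J. (1985) Exchangeability and related topics. In *École d'Été de Probabilités de Saint-Flour XIII*, Lecture Notes in Math. 1117, pp. 1–198. Berlin: Springer-Verlag.

Baraud, Y. (2002) Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, **8**, 577–606.

Chvátal, V. (1979) The tail of the hypergeometric distribution. *Discrete Math.*, **25**, 285–287.

Collier, O., Comminges, L. and Tsybakov, A.B. (2017) Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.*, **45**, 923–958.

Elimelech, D. and Huleihel, W. (2025) Detecting arbitrary planted subgraphs in random graphs. arXiv:2503.19069.

Hoeffding, W. (1948) A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, **19**, 293–325.

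Hoeffding, W. (1963) Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, **58**, 13–30.

Ingster, Yu.I. and Suslina, I.A. (2003) *Nonparametric Goodness-of-Fit Testing under Gaussian Models*, Lecture Notes in Statist. 169. New York: Springer-Verlag.

Kunisky, D. (2024) Low coordinate degree algorithms I: Universality of computational thresholds for hypothesis testing. arXiv:2403.07862.
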